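# Impossibility Theorems for Distributed Convex Optimization without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two or more agents that minimize the sum of private convex costs over the intersection of private closed convex subsets of $\mathbb R^n$. Centralized proximal minimization converges whenever a minimizer exists, whereas the guarantees of Proximal-Tracking and related distributed methods also require a constraint qualification. We prove that convexity and existence of a minimizer are not enough in two broad models of computation. In the first, agents perform arbitrary Borel measurable, possibly randomized, local computations, and exchange finite messages or real vectors that are processed continuously. For $n\ge3$, no such protocol always converges to a minimizer, even with linear costs and compact sets, while for $n\le2$ one does. For $n\ge4$ and unbounded sets, no such protocol can guarantee any fixed asymptotic accuracy on the optimal cost, with any fixed positive probability. In the second model, an arbitrary deterministic rule evaluates the local proximal maps in exact arithmetic, and the optimal cost is again out of reach for $n\ge4$. Finally, if measurability is dropped and $n\ge4$, the existence of a deterministic finite-message protocol that solves every problem with a minimizer is independent of the ZFC axioms.

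*Key words:* Distributed Optimization; Decision-Coupled Optimization; Proximal Algorithm; Constraint Qualification; Communication Complexity.

## 1 Introduction

Distributed optimization rests on the expectation that a network of agents, given enough time, can solve the convex problems that a single agent holding all the data could solve. Splitting the data is expected to affect the speed of convergence, but not whether convergence is possible.

We examine this expectation for *decision-coupled problems*, in which each agent has a private cost and a private constraint set for a common decision vector. The centralized benchmark is proximal minimization, which converges on every closed convex problem that has a minimizer [19].

Distributed methods that handle different local constraint sets ask for more. The schemes in [15, 13] assume that the sets have a common interior point, and [12] assumes an error bound for their intersection. The Proximal-Tracking algorithm of Falsone and Prandini [8], whose rate is studied in [24], comes very close to the benchmark. It needs no smoothness, Lipschitz continuity, boundedness, or tuning. Only one extra condition on the problem remains: the relative interiors of the local sets must intersect. This raises the question of whether a better algorithm could do without that condition too.

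Some work addresses specific algorithms when regularity fails. Ryu, Liu and Yin [22] show that Douglas–Rachford splitting and ADMM retain approximate feasibility and optimality properties under strong duality. The work in [1] treats the augmented Lagrangian method, whose steps minimize jointly over all variables. Counterexamples to the convergence of several classical methods are given in [7].

The lower bounds we are aware of are of a different kind. Those in [23, 2] count the bits or rounds needed to reach a given accuracy. The impossibility result in [21] concerns splittings with limited memory and few proximal evaluations. In [4] it is shown that minimizers cannot, in general, be computed to a *prescribed* accuracy from inexact data. None of these rules out an algorithm that runs forever and converges at an unknown speed.

In this paper we rule out such algorithms. A *protocol* will be any scheme whose messages are finite, or real-valued and processed continuously. It is *measurable* if each agent's behavior is a Borel function of its data and of a random seed. For any number $N\ge2$ of agents and $n$ decision variables, we prove the following.

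1. For $n\ge3$, no measurable protocol converges to a minimizer on all feasible problems with linear costs and compact sets. For $n\le2$, a single measurable protocol solves every problem that has a minimizer.
2. For $n\ge4$ and unbounded sets, no measurable protocol can guarantee that it eventually stays within a fixed distance of the optimal cost or of the optimal set, with any fixed positive probability.
3. The failure in item 2 also affects every deterministic algorithm that accesses the data through exact local proximal steps. Here no continuity or measurability is assumed.
4. For $n\ge4$, whether some deterministic, possibly non-measurable, finite-message protocol solves every problem that has a minimizer cannot be decided in ZFC, provided ZFC is consistent.

Thus the relative interior condition of [8] can be weakened or replaced, but within these models it cannot be removed.

Several of our tools are classical. Bounding the number of limits needed by a computation is the theme of the solvability complexity index [5]. Making a Borel map continuous separately in each input is the idea behind potential Borel classes [11]. Our adversary arguments are in the spirit of resisting oracles [16] and probabilistic inductive inference [17]. The positive result combines penalization with Tikhonov regularization [3]. Item 4 uses a well-ordering argument as in [18] and a theorem of Miller [14]; an independence result of similar flavor in learning theory is [6]. To the best of our knowledge, the impossibility and independence theorems, and the convex constructions behind them, are new.

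Section 2 describes the problem and the two models. Section 3 states and proves the impossibility results. Section 4 examines their sharpness, and Section 5 concludes the paper.

**Notation** We write $\mathbb N=\{1,2,\dots\}$. The convex hull, closure, and relative interior are denoted by $\operatorname{conv}$, $\operatorname{cl}$, and $\operatorname{relint}$. The Euclidean distance from a set $X$ is $\operatorname{dist}(\cdot,X)$, and $\mathcal I_X$ equals $0$ on $X$ and $+\infty$ elsewhere. A $G_\delta$ set is a countable intersection of open sets, and an $F_\sigma$ set is a countable union of closed sets. A Polish space is a separable, completely metrizable space. A $G_\delta$ subset of a Polish space is Polish and, by Baire's theorem, a countable intersection of dense $G_\delta$ subsets is dense. Spaces of continuous functions carry the topology of uniform convergence on compact sets.

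## 2 Preliminaries

### 2.1 Optimization Problem and Assumptions

We fix $N\ge2$ agents and consider

$$
\min_x\ F(x)=\sum_{i=1}^N f_i(x)\qquad\text{subject to: } x\in X=\bigcap_{i=1}^N X_i. \tag{$\mathcal P$}
$$

The optimal cost is $F^\star$ and the set of optimal solutions is $X^\star$.

**Assumption 1 (Convexity)** *Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and each $X_i\subseteq\mathbb R^n$ is non-empty, closed, and convex.* □

**Assumption 2 (Existence of a solution)** *The set $X^\star$ is non-empty.* □

A problem satisfying both assumptions is called *solvable*. The *data* of agent $i$ is the pair $(f_i,X_i)$. We denote by $\mathcal D$ the set of all pairs allowed by Assumption 1. It is given a topology by identifying $(f_i,X_i)$ with the continuous function $(f_i,\operatorname{dist}(\cdot,X_i))$.

### 2.2 Proximal Minimization and Proximal-Tracking

Let $\varphi_i=f_i+\mathcal I_{X_i}$ and $\varphi=\sum_i\varphi_i$, and define

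$$
\operatorname{prox}_{c\varphi}(z)=\operatorname*{argmin}_x\ \varphi(x)+\tfrac1{2c}\|x-z\|^2 .
$$

For every solvable problem and every $c>0$, the iteration $z_{k+1}=\operatorname{prox}_{c\varphi}(z_k)$ converges to a point of $X^\star$ [19].

Proximal-Tracking uses only the local maps $\operatorname{prox}_{c\varphi_i}$ and weighted averages among neighbors. Under the network assumptions of [8], all its local estimates converge to a common point of $X^\star$, for every $c>0$, if in addition

$$
\bigcap_{i=1}^N\operatorname{relint}(X_i)\ne\emptyset. \tag{1}
$$

### 2.3 Distributed Computation Framework

We let every agent hear every message. This only strengthens the impossibility results, since an agent can ignore messages to simulate a sparser network.

In round $k\in\mathbb N$ each agent broadcasts an element of $M_k=\mathbb Z\times\mathbb R^{d_k}$, where the dimensions $d_k\ge0$ are chosen by the designer. The integer can encode any finite string. The history after $k$ rounds belongs to $H_k=(M_1\times\dots\times M_k)^N$, and $H_0$ is a single point.

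A *strategy* is a sequence of continuous maps

$$
\sigma_k:H_k\to\mathbb R^n\times M_{k+1},\qquad k\ge0,
$$

which give the agent's current estimate and its next message. With the product topology, the set $\mathcal S$ of strategies is a Polish space.

**Definition 1 (Protocol)** *A protocol consists of maps $\Sigma_i:\mathcal D\times[0,1]\to\mathcal S$, $i=1,\dots,N$. Agent $i$ follows the strategy $\Sigma_i(f_i,X_i,\xi)$, where $\xi$ is a shared uniform random seed, and produces estimates $x_{i,k}$. The protocol is* measurable *if each $\Sigma_i$ is Borel,* deterministic *if it does not depend on $\xi$, and* digital *if all $d_k=0$. A run* solves *$\mathcal P$ if all sequences $\{x_{i,k}\}_{k\ge0}$ converge to the same point of $X^\star$.* □

Each agent knows its own data completely and may use it discontinuously. For instance, it may compute the faces of its constraint set exactly. There is no bound on memory, local computation, or the length of finite messages.

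For digital protocols the continuity requirement is vacuous. Hence every Borel algorithm with finite messages is covered, including those with line searches, restarts, or cutting planes, even if the message precision grows adaptively. Proximal-Tracking with exact real messages is also a measurable protocol, because $\operatorname{prox}_{c\varphi_i}(z)$ is jointly continuous in $z$ and in the data [20, Chapters 7 and 12].

**Remark 1** *Some restriction on real messages is needed. One real number can encode all the data of an agent, and a receiver allowed to decode it discontinuously could solve $\mathcal P$ alone.*

### 2.4 Proximal Schemes in Exact Arithmetic

Our second model allows arbitrary processing of exact real numbers. It restricts instead the access to the data.

**Definition 2 (Proximal scheme)** *At each step $k\in\mathbb N$, a proximal scheme outputs an estimate $x_k\in\mathbb R^n$ and selects an agent $i_k$, a penalty $c_k>0$, and a point $z_k\in\mathbb R^n$. It then receives the answer $\operatorname{prox}_{c_k\varphi_{i_k}}(z_k)$. Its choices are arbitrary deterministic functions of the previous answers.* □

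A central coordinator and unlimited memory are allowed. Parallel methods are included by listing their proximal steps one at a time.

## 3 Impossibility Results

### 3.1 Statements and Interpretation

**Theorem 1 (Optimal solution)** *Let $n\ge3$. For every measurable protocol and every $p>1/2$, there is a solvable problem with linear costs and compact sets $X_i$ that the protocol solves with probability less than $p$. In particular, every deterministic measurable protocol fails on one such problem.* □

With compact sets it is still possible to approach $X^\star$ (see Theorem 4), so what fails in Theorem 1 is settling on a decision. With unbounded sets, which are allowed in [8], the failure is more severe.

**Theorem 2 (Optimal cost)** *Let $n\ge4$. For every measurable protocol and all $\Delta,\varepsilon>0$, there is a solvable problem with linear costs on which, with probability at least $1-\varepsilon$, every agent $i$ has*

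$$
|F(x_{i,k})-F^\star|>\Delta\quad\text{and}\quad\operatorname{dist}(x_{i,k},X^\star)>\Delta
$$

*for infinitely many $k$.* □

**Theorem 3 (Exact proximal steps)** *Let $n\ge4$. For every proximal scheme and every $\Delta>0$, there is a solvable problem with linear costs on which $|F(x_k)-F^\star|>\Delta$ and $\operatorname{dist}(x_k,X^\star)>\Delta$ for infinitely many $k$.* □

In the last two theorems $F$ is a fixed coordinate of $x$, and estimates need not be feasible. They therefore apply to any estimate of the number $F^\star$ produced in these models.

In all three proofs, the set of agent 2 touches that of agent 1 at a location $\theta$. The solution depends on $\theta$ so irregularly that it is not a pointwise limit of continuous functions. Agent 2 may transmit discontinuous information about $\theta$, but any Borel rule for doing so is continuous on a large set of parameters. That set does not depend on the data of agent 1, so we can place the irregularity inside it. For proximal schemes, we show instead that exact answers can be chosen so that finitely many of them never determine $\theta$.

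### 3.2 Construction of the Hard Problems

It suffices to work with $n=3$ in Theorem 1 and $n=4$ in Theorems 2 and 3. In higher dimension, all the sets constrain the extra coordinates to zero and the proofs are unchanged.

#### 3.2.1 Continuity of the Estimates

**Lemma 1 (Generic continuity)** *Fix a measurable protocol, and let the data of agent 2 be a continuous function of a parameter $b\in\mathbb R^q$. There is a dense $G_\delta$ set $G\subseteq\mathbb R^q$ with the following property. For any fixed data of the other agents and all $i,k$, the restriction to $G$ of the map $b\mapsto x_{i,k}$ is continuous in probability.*

**PROOF.** See the Appendix. □

#### 3.2.2 A Convex Body with Irregular Faces

Write $x=(s,t,z)\in\mathbb R^3$, and let $C\subset[0,1]$ be the middle-thirds Cantor set. A *gap* is a connected component $J=(\alpha_J,\beta_J)$ of $[0,1]\setminus C$, and $\mu_J$ is its midpoint.

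If $J$ has length $3^{-j}$, we give it the label $m(J)\in\mathbb N$ for which $2^{m(J)-1}$ is the largest power of two dividing $j$. Each label occurs for infinitely many $j$. Moreover, every point of $C$ is within $3^{1-j}$ of the right endpoint of a gap of length $3^{-j}$. Hence

$$
D_m=\{\beta_J:\ m(J)=m\}\ \text{ is dense in } C\text{ for every } m\in\mathbb N. \tag{2}
$$

Define $g(t)=t$ on $C$ and $g(t)=\min\{2t-\alpha_J,\beta_J\}$ on each gap $J$. This is a non-decreasing map of $[0,1]$ onto itself, so it is continuous. Set

$$
\kappa(t)=\int_0^t g(\tau)\,d\tau,\qquad e(\theta)=\kappa(\theta)-\theta^2,
$$

and let $K=\operatorname{conv}\Gamma$, where

$$
\Gamma=\{(s,t,\kappa(t)):\ s\in[0,1],\ t\in C\}\ \cup\ \{(2^{-m(J)},\mu_J,\kappa(\mu_J)):\ J\text{ a gap}\}.
$$

The midpoints accumulate only at points of $C$, so $\Gamma$ and $K$ are compact.

**Lemma 2 (Faces of $K$)** *For each $\theta\in C$, the set $K_\theta=\{(s,t,z)\in K: z=\theta t+e(\theta)\}$ is non-empty. If $\theta\in D_m$, then $t$ has a unique minimizer over $K_\theta$, and this minimizer has $s=2^{-m}$.*

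**PROOF.** Since $g(\theta)=\theta$, every point of $\Gamma$ satisfies

$$
z-\theta t-e(\theta)=\int_\theta^t\big(g(\tau)-\theta\big)\,d\tau\ge0,
$$

with equality if and only if $g(t)=\theta$. Thus $K_\theta$ is the convex hull of the points of $\Gamma$ with $g(t)=\theta$. These include the segment $[0,1]\times\{(\theta,\kappa(\theta))\}$.

If $\theta=\beta_J$, then $g(t)=\theta$ exactly for $t\in[\mu_J,\beta_J]$. In this case $K_\theta$ is the triangle with that segment as base and with apex $(2^{-m(J)},\mu_J,\kappa(\mu_J))$. Since $\mu_J<\beta_J$, the apex is the only minimizer of $t$. □

#### 3.2.3 Prescribing the Optimal Cost

Write $x=(y,w,t)\in\mathbb R^2\times\mathbb R\times\mathbb R$. Let $\pi_\theta=(\theta,\theta^2)$ be a point of the parabola and $\nu_\theta=(-2\theta,1)$ its normal, so that

$$
\nu_\theta^\top(\pi_\vartheta-\pi_\theta)=(\vartheta-\theta)^2. \tag{3}
$$

We say that a closed convex set $Y\subseteq\mathbb R^2$ *touches at $\theta$* if $\pi_\theta\in Y$ and $\nu_\theta^\top(y-\pi_\theta)\le0$ for all $y\in Y$. The singleton $\{\pi_\theta\}$ is an example.

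**Lemma 3 (Prescribed cost)** *Let $v:[0,1]\to[0,V]$ take finitely many values and have $F_\sigma$ sublevel sets. There is a closed convex set $K^v\subseteq\mathbb R^4$ such that, whenever $Y$ touches at $\theta\in[0,1]$,*

$$
\min\{t:\ (y,w,t)\in K^v,\ y\in Y\}=v(\theta),
$$

*and the minimum is attained.*

**PROOF.** For each value $l$ of $v$, write $\{v\le l\}=\bigcup_{m\in\mathbb N}A_{l,m}$ with $A_{l,m}$ compact. Define

$$
K^v=\operatorname{cl}\operatorname{conv}\{(\pi_\vartheta,m,l):\ \vartheta\in A_{l,m},\ m\in\mathbb N,\ l\in v([0,1])\}.
$$

For some $m$, the point $(\pi_\theta,m,v(\theta))$ belongs to $K^v$. Hence the cost $v(\theta)$ is achieved.

For the lower bound, fix $R\in\mathbb N$. The union of the sets $A_{l,m}$ with $l<v(\theta)$ and $m\le R$ is compact and does not contain $\theta$. Its points are therefore at distance at least some $\eta>0$ from $\theta$. We claim that every generating point $(y,w,t)=(\pi_\vartheta,m,l)$ satisfies

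$$
t+\frac VR\,w+\frac V{\eta^2}\,\nu_\theta^\top(y-\pi_\theta)\ \ge\ v(\theta). \tag{4}
$$

By (3), the three terms on the left are non-negative. If $l\ge v(\theta)$, the first term suffices. Otherwise $m>R$ or $|\vartheta-\theta|\ge\eta$, and one of the other two terms is at least $V$.

Inequality (4) is affine, so it holds on $K^v$. For $y\in Y$ it gives $t+Vw/R\ge v(\theta)$. Letting $R\to\infty$ with the point fixed yields $t\ge v(\theta)$. □

We denote by $\mathcal P(v,Y)$ the problem with

$$
f_1(x)=t,\qquad f_i=0\ \ (i\ne1),\qquad X_2=Y\times\mathbb R^2,\qquad X_i=K^v\ \ (i\ne2).
$$

If $Y$ touches at $\theta\in[0,1]$, this problem is solvable and $F^\star=v(\theta)$. Since $F$ is a coordinate, we also have

$$
\operatorname{dist}(x,X^\star)\ge|F(x)-F^\star|. \tag{5}
$$

#### 3.2.4 Hiding the Contact Point

The last building block is needed only for Theorem 3. Consider a finite list of pairs $(q_j,y_j)\in\mathbb R^2\times\mathbb R^2$, to be read as projection queries and their answers. We call the list *admissible at $\theta$* if, for all $j$ and $l$,

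$$
(q_j-y_j)^\top(y_l-y_j)\le0, \tag{6a}
$$
$$
\nu_\theta^\top(y_j-\pi_\theta)<0, \tag{6b}
$$
$$
(q_j-y_j)^\top(\pi_\theta-y_j)<0\quad\text{whenever } q_j\ne y_j. \tag{6c}
$$

The set of $\theta$ at which a given list is admissible is open.

**Lemma 4 (Extension of a list)** *Let $q\in\mathbb R^2$. For all but at most three values of $\theta$, every list admissible at $\theta$ can be extended by a pair $(q,y)$ so that it remains admissible at $\theta$.*

**PROOF.** The vector $q-\pi_\theta$ is a multiple of $\nu_\theta$ if and only if $(1,2\theta)^\top(q-\pi_\theta)=0$. This is a cubic equation in $\theta$, and we exclude its roots.

Let $B$ be the closed disc with center $\pi_\theta-r\nu_\theta$ and radius $r\|\nu_\theta\|$. By (6c), for small $r>0$ all $u\in B$ satisfy

$$
(q_j-y_j)^\top(u-y_j)\le0\quad\text{for all } j. \tag{7}
$$

Let $Z$ be the convex hull of $B$ and the points $y_j$. By (6a), inequality (7) holds on $Z$. By (6b), we have $\nu_\theta^\top(u-\pi_\theta)<0$ for all $u\in Z\setminus\{\pi_\theta\}$. Since $B\subseteq Z$, every outer normal to $Z$ at $\pi_\theta$ is a non-negative multiple of $\nu_\theta$.

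Let $y$ be the projection of $q$ onto $Z$, so that

$$
(q-y)^\top(u-y)\le0\quad\text{for all } u\in Z. \tag{8}
$$

Relations (7) and (8) give (6a) for the extended list. If $y=\pi_\theta$, then $q-\pi_\theta$ would be a multiple of $\nu_\theta$, which was excluded. Hence $y\ne\pi_\theta$, and (6b) holds.

Finally, suppose that $q\ne y$ and that (8) is an equality at $u=\pi_\theta$. Then $q-y$ is an outer normal to $Z$ at $\pi_\theta$, hence a positive multiple of $\nu_\theta$. This gives $\nu_\theta^\top(\pi_\theta-y)=0$, contradicting (6b). Thus (6c) holds. □

### 3.3 Proof of Theorem 1

For $a,b\in\mathbb R^2$, consider the data

$$
\begin{aligned}
&f_1(x)=t,\qquad f_i=0\ \ (i\ne1),\\
&X_i=\{(s,t,z+a_1t+a_2):\ (s,t,z)\in K\}\ \ (i\ne2),\\
&X_2=\{(s,t,b_1t+b_2):\ s,t\in[0,1]\}.
\end{aligned}
$$

All sets are compact and convex, and the data of agent 2 depend continuously on $b$ alone. Let $G\subseteq\mathbb R^2$ be the set given by Lemma 1. There are countably many gaps, so Baire's theorem lets us fix

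$$
a\in\bigcap_J\big(G-(\beta_J,e(\beta_J))\big).
$$

For $\theta\in C$, let $\mathcal P_\theta$ be the problem with $b=a+(\theta,e(\theta))$. Its feasible set is the image of $K_\theta$ under an affine bijection that preserves $s$ and $t$. By Lemma 2, each $\mathcal P_\theta$ is solvable, and for $\theta\in D_m$ its unique solution has $s=2^{-m}$.

The set

$$
C'=\{\theta\in C:\ a+(\theta,e(\theta))\in G\}
$$

is a $G_\delta$ subset of $C$, and it contains every $D_m$ by the choice of $a$. Let $s_k$ be the first coordinate of $x_{1,k}$, and let $\mathbb P_\theta$ denote probabilities on problem $\mathcal P_\theta$. The intervals

$$
U_m=\big(\tfrac34\,2^{-m},\ \tfrac54\,2^{-m}\big),\qquad m\in\mathbb N,
$$

are open and have disjoint closures. By Lemma 1 and the portmanteau theorem, $\theta\mapsto\mathbb P_\theta(s_k\in U_m)$ is lower semi-continuous on $C'$.

Suppose that the protocol solves every $\mathcal P_\theta$ with probability at least $p$. For $m,l\in\mathbb N$, the set

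$$
O_{m,l}=\{\theta\in C':\ \mathbb P_\theta(s_k\in U_m)>p-1/l\ \text{ for some } k\ge l\}
$$

is open in $C'$. If $\theta\in D_m$, then $s_k\to2^{-m}$ with probability at least $p$, and Fatou's lemma gives $\theta\in O_{m,l}$. By (2), each $O_{m,l}$ is therefore dense in $C'$.

By Baire's theorem, some $\theta$ belongs to all these sets. For this $\theta$, let $E_m$ be the event that $s_k\in U_m$ infinitely often. Then

$$
\mathbb P_\theta(E_m)\ge\limsup_{k\to\infty}\mathbb P_\theta(s_k\in U_m)\ge p\quad\text{for all } m.
$$

Let $E$ be the event that $s_k$ converges, so that $\mathbb P_\theta(E)\ge p$. The events $E_m\cap E$ are pairwise disjoint, so their probabilities tend to zero. Letting $m\to\infty$ in

$$
p\le\mathbb P_\theta(E_m)\le\mathbb P_\theta(E_m\cap E)+1-p
$$

gives $p\le1/2$, which concludes the proof. □

### 3.4 Proof of Theorem 2

Give agent 2 the data $(0,\{\pi_\theta\}\times\mathbb R^2)$, with parameter $\theta\in\mathbb R$, and let $G$ be the set given by Lemma 1. Choose $L\in\mathbb N$ with $N/(L+1)<\varepsilon$, and let $\Omega=\{0,\dots,L\}^{\mathbb N}$.

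The set $G\cap[0,1]$ is an uncountable Polish space, so it contains a Cantor set. Hence there is a continuous injection $\iota:\Omega\to G\cap[0,1]$ [9, Corollary 6.5 and Theorem 7.4]. Define

$$
v(\iota(\omega))=3\Delta\limsup_{j\to\infty}\omega_j,\qquad v=3\Delta L\ \text{ outside }\iota(\Omega).
$$

For $l<L$, the set $\{v\le3\Delta l\}$ is the union over $m$ of the compact sets $\iota(\{\omega:\omega_j\le l\text{ for all } j\ge m\})$. Lemma 3 therefore applies. We consider the problems $\mathcal P(v,\{\pi_{\iota(\omega)}\})$, in which only the data of agent 2 depend on $\omega$.

Let $\psi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-\Delta,\Delta]$, and equal to $0$ outside $(-3\Delta/2,3\Delta/2)$. By Lemma 1, the functions

$$
h_{k,l}(\omega)=\sum_{i=1}^N\mathbb E\,\psi\big(F(x_{i,k})-3\Delta l\big),\qquad l=0,\dots,L,
$$

are continuous on $\Omega$. They also satisfy $\sum_l h_{k,l}\le N$.

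We build $\omega$ by extending a finite word, starting from the empty one. At step $k$:

- Complete the current word with zeros to an infinite sequence $\omega'$.
- Choose $l_k$ such that $h_{k,l_k}(\omega')\le N/(L+1)<\varepsilon$.
- Append enough zeros to the word that $h_{k,l_k}<\varepsilon$ on all its infinite extensions. This is possible by continuity.
- Append the symbol $l_k$.

The resulting sequence $\omega$ satisfies $h_{k,l_k}(\omega)<\varepsilon$ for all $k$. Let $\bar l=\limsup_k l_k=\limsup_j\omega_j$. Then $F^\star=3\Delta\bar l$, and $l_k=\bar l$ infinitely often. By Fatou's lemma,

$$
\mathbb P\big(\text{for some } i,\ |F(x_{i,k})-F^\star|\le\Delta\text{ for all large } k\big)\le\liminf_{k\to\infty}h_{k,\bar l}(\omega)\le\varepsilon.
$$

Together with (5), this proves the theorem. □

### 3.5 Proof of Theorem 3

Let $\Omega=\{0,1,2\}^{\mathbb N}$, and consider the continuous injection $\iota(\omega)=\sum_j2\omega_j5^{-j}$ into $[0,1]$. Set $v(\theta)=0$ if $\theta=\iota(\omega)$ and $\omega$ contains finitely many symbols $2$. Set $v(\theta)=3\Delta$ otherwise. As before, Lemma 3 applies.

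We fix all the data of $\mathcal P(v,Y)$ except $Y$. A proximal query to agent 2 projects the $y$-component of the query onto $Y$ and leaves $(w,t)$ unchanged, whatever the penalty.

We answer the queries of the scheme while maintaining a finite word and a list of pairs $(q_j,y_j)$, both initially empty. The invariant is that the list is admissible at $\iota(\omega')$ for every infinite extension $\omega'$ of the word. At step $k$, the previous answers determine $x_k$ and the next query, and we proceed as follows.

- Append $2$ to the word if $F(x_k)<3\Delta/2$, and append $0$ otherwise.
- If the query is not for agent 2, answer it using the fixed data.
- If it is for agent 2, let $q$ be its $y$-component. Extend the word to an infinite sequence $\omega'$ using only the symbols $0$ and $1$, so that $\iota(\omega')$ avoids the exceptional values of Lemma 4. Answer with the point $y$ given by that lemma, and add $(q,y)$ to the list. Since admissibility is an open condition, replacing the word by a long enough prefix of $\omega'$ restores the invariant.

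Let $\omega$ be the resulting sequence and $\theta=\iota(\omega)$. All the lists produced are admissible at $\theta$. Define

$$
Y=\operatorname{cl}\operatorname{conv}\{\pi_\theta,y_1,y_2,\dots\}.
$$

By (6b), $Y$ touches at $\theta$. By (6a) and (6c), we have $(q_j-y_j)^\top(u-y_j)\le0$ for all $u\in Y$, so $y_j$ is the projection of $q_j$ onto $Y$. Our answers are thus the true answers for the solvable problem $\mathcal P(v,Y)$.

If $F(x_k)<3\Delta/2$ infinitely often, then $\omega$ contains infinitely many symbols $2$, and $F^\star=3\Delta$. Otherwise $F^\star=0$, and $F(x_k)\ge3\Delta/2$ for all large $k$. In both cases $|F(x_k)-F^\star|>\Delta$ infinitely often, and (5) concludes the proof. □

## 4 Sharpness of the Results

We now show that the dimension in Theorem 1 is optimal, that Theorem 2 needs an unbounded solution set, and that measurability cannot be removed from either theorem within ZFC.

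### 4.1 A Penalty Protocol

Fix an enumeration of the polynomials on $\mathbb R^n$ with rational coefficients, and let $B_k=\{x:\|x\|\le k\}$. Each agent selects, using only its own data, an integer schedule $r_i(k)\ge k$.

**Algorithm 1** Penalty protocol, for agent $i$

1. **For each stage** $k\in\mathbb N$ **do**
2. Broadcast $r_i(k)$, and set $\rho_k=\max_j r_j(k)$.
3. Broadcast the index of the first polynomial $P_{i,k}$ such that $|P_{i,k}-f_i-\rho_k\operatorname{dist}(\cdot,X_i)|\le1/(Nk^2)$ on $B_k$.
4. Let the estimate $x_k$ be the lexicographically smallest minimizer of $\sum_jP_{j,k}(x)+\|x\|^2/k$ over $B_k$.

Step 3 is well defined by the Weierstrass approximation theorem. Each stage takes two rounds, and all agents obtain the same estimate, which they keep until the next stage ends. The protocol is deterministic and digital. It is measurable when the schedules are, because the test in Step 3 is a closed condition on the data. Its purpose is to establish what is possible, and it is not meant to be efficient.

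**Theorem 4 (Solvable cases)** *Run Algorithm 1 with $r_i(k)=k$ on a solvable problem. If $X^\star$ is bounded, then $\operatorname{dist}(x_k,X^\star)\to0$. If $n\le2$, then $x_k$ converges to a point of $X^\star$, whether or not $X^\star$ is bounded.* □

**Theorem 5 (Independence)** *Fix $N\ge2$ and $n\ge4$, and consider the statement*

> (U) *Some deterministic digital protocol, not necessarily measurable, solves every solvable problem.*

*The continuum hypothesis implies* (U). *In the model obtained by adding $\aleph_2$ Cohen reals to a model of the continuum hypothesis,* (U) *is false. Hence, if ZFC is consistent, it neither proves nor refutes* (U). □

### 4.2 Algorithm Analysis

Consider a solvable problem, and let $\hat x$ be the point of $X^\star$ of least norm. Define

$$
d(x)=\sum_{i=1}^N\operatorname{dist}(x,X_i),\qquad \Phi_k(x)=F(x)+\rho_kd(x)+\|x\|^2/k.
$$

For $k\ge\|\hat x\|$, Steps 3 and 4 give

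$$
\Phi_k(x_k)\le\Phi_k(\hat x)+2/k^2=F^\star+\|\hat x\|^2/k+2/k^2. \tag{9}
$$

We will use the following observation twice. If, along a subsequence, $u_k\to u$ and $\limsup_k\Phi_k(u_k)\le F^\star$, then $u\in X^\star$. Indeed, $F(u)\le F^\star$, and $\rho_k\to\infty$ forces $d(u)=0$.

**Lemma 5 (Sufficient penalties)** *For every solvable problem there is a function $\bar\rho:\mathbb N\to\mathbb N$ such that*

$$
F+\bar\rho(k)\,d\ge F^\star-1/k^2\quad\text{on } B_k,\ \text{ for all } k. \tag{10}
$$

*For any such function, if $\rho_k\ge\bar\rho(k)$ for all large $k$, then $x_k\to\hat x$.*

**PROOF.** The compact set $\{x\in B_k:F(x)\le F^\star-1/k^2\}$ does not meet $X$. On this set $d$ is bounded away from zero and $F$ is bounded below, so $\bar\rho(k)$ exists.

By (9) and (10), $\|x_k\|^2\le\|\hat x\|^2+3/k$ for all large $k$. The sequence is therefore bounded, and each of its limit points is optimal and has norm at most $\|\hat x\|$. The only such point is $\hat x$. □

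**Lemma 6 (Exact penalty in the plane)** *If $n\le2$ and $X^\star$ contains two distinct points, then $F+\rho d\ge F^\star$ on $\mathbb R^n$ for some $\rho$.*

**PROOF.** It suffices to find $x^\circ\in X^\star$ and $\gamma>0$ such that $\operatorname{dist}(x,X)\le\gamma d(x)$ near $x^\circ$. Since $F$ is locally Lipschitz, $x^\circ$ is then a local minimizer of $F+\rho d$ for large $\rho$, and a global one by convexity.

Suppose first that $X$ contains a closed ball with center $\bar x$ and radius $r>0$. This is always the case when $n=1$. We use a standard argument, see [15]. Let $\delta=d(x)>0$, and write $x=x_i+u_i$ with $x_i\in X_i$ and $\|u_i\|\le\delta$. Then

$$
\frac{rx+\delta\bar x}{r+\delta}=\frac{r\,x_i+\delta(\bar x+ru_i/\delta)}{r+\delta}\in X_i\quad\text{for all } i.
$$

Hence $\operatorname{dist}(x,X)\le d(x)\|x-\bar x\|/r$, as required.

Otherwise $n=2$ and $X$ lies on a line. Choose orthonormal coordinates $(s,t)$ in which this line is $t=0$ and $[-\eta,\eta]\times\{0\}\subseteq X^\star$ for some $\eta>0$. Let $x^\circ$ be the origin.

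If every $X_i$ contained a point with $t>0$, then by convexity every $X_i$ would contain $(0,\tau)$ for all small $\tau>0$. This is impossible, so some $X_i$ lies in $\{t\le0\}$. Likewise, some $X_j$ lies in $\{t\ge0\}$. For $|s|\le\eta$ we conclude that $\operatorname{dist}(x,X)=|t|\le d(x)$. □

### 4.3 Proof of Theorem 4

Let $X^\star$ be bounded, and suppose that $\operatorname{dist}(x_k,X^\star)\ge\eta>0$ along a subsequence. Choose $u_k$ on the segment from $\hat x$ to $x_k$ with $\operatorname{dist}(u_k,X^\star)=\eta$. By convexity of $\Phi_k$ and (9), we have $\limsup_k\Phi_k(u_k)\le F^\star$. The points $u_k$ are bounded, so they have a limit point. This point is both optimal and at distance $\eta$ from $X^\star$, a contradiction.

Now let $n\le2$. If $X^\star$ is a single point, the first part gives convergence. Otherwise, Lemma 6 shows that (10) holds with a constant $\bar\rho$. Since $\rho_k=k$, Lemma 5 gives $x_k\to\hat x$. □

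### 4.4 Proof of Theorem 5

Assume the continuum hypothesis. The set $\mathcal D$ has the cardinality of the continuum, so it has a well-ordering $\preceq$ in which every element has countably many predecessors.

For each $\delta\in\mathcal D$, there are countably many solvable problems in which the data of all agents are $\preceq\delta$. List one function from Lemma 5 for each of them as $\bar\rho_1,\bar\rho_2,\dots$, padding the list with constant functions if needed. An agent with data $\delta$ uses the schedule

$$
r(k)=\max\{k,\bar\rho_1(k),\dots,\bar\rho_k(k)\}.
$$

In any solvable problem, consider an agent whose data are largest for $\preceq$. The problem appears in that agent's list, so $\rho_k$ eventually dominates the corresponding function $\bar\rho$. By Lemma 5, Algorithm 1 solves the problem. This proves (U), in fact for every $n$.

For the second claim, recall that a subset $Z$ of a Polish space is a *$\lambda$-set* if each countable subset of $Z$ is the intersection of $Z$ with a $G_\delta$ set. We use the following known result.

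**Lemma 7 (Miller [14])** *After adding $\aleph_2$ Cohen reals to a model of the continuum hypothesis, the continuum has cardinality $\aleph_2$, and every $\lambda$-set has cardinality at most $\aleph_1$.*

**PROOF.** The argument is recalled in the Appendix. □

Suppose that (U) holds. For $\theta\in[0,1]$, let $\sigma(\theta)\in\mathcal S$ be the strategy of agent 2 when its data are $(0,\{\pi_\theta\}\times\mathbb R^2)$. Let $Z=\sigma([0,1])$.

Given a countable set $Q\subseteq[0,1]$, let $v=0$ on $Q$ and $v=1$ elsewhere. By Lemma 3, the problem $\mathcal P(v,\{\pi_\theta\})$ is solvable and has optimal cost $v(\theta)$.

The strategies of the other agents do not depend on $\theta$. Moreover, estimates depend continuously on strategies, as shown in the proof of Lemma 1 without using measurability. Hence there are continuous maps $\tau_k:\mathcal S\to\mathbb R$ such that

$$
F(x_{1,k})=\tau_k(\sigma(\theta))\to v(\theta)\quad\text{for all }\theta\in[0,1].
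$$

Taking $Q$ to be a singleton shows that $\sigma$ is injective. For general $Q$, we obtain

$$
\sigma(Q)=Z\cap\bigcap_{m\in\mathbb N}\bigcup_{k\ge m}\{\tau_k<1/2\}.
$$

Thus $Z$ is a $\lambda$-set with the cardinality of the continuum. By Lemma 7, (U) is false in the Cohen model.

Both the continuum hypothesis and the Cohen model are consistent relative to ZFC [10], which concludes the proof. □

## 5 Conclusion

Proximal-Tracking matches the convergence guarantee of centralized proximal minimization except for one constraint qualification. We have shown that convexity and existence of a minimizer suffice for a measurable protocol exactly when there are at most two decision variables. With four or more variables and unbounded sets, neither measurable protocols nor deterministic proximal schemes can always recover the optimal cost.

We have not determined whether a measurable protocol can always recover the optimal cost when $n=3$, or whether Theorem 3 extends to randomized schemes. Our hard problems use sets with a Cantor-like facial structure, so the results do not preclude general algorithms for structured classes, such as semialgebraic problems.

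## Appendix

### Proof of Lemma 1

Each $H_k$ is locally compact, so the evaluation map $(\sigma_k,h)\mapsto\sigma_k(h)$ is jointly continuous. By induction on $k$, the history after $k$ rounds and the estimates $x_{i,k}$ are continuous functions of the strategy profile in $\mathcal S^N$.

Let $d_{\mathcal S}\le1$ be a metric for the topology of $\mathcal S$. Let $L^0$ be the space of Borel maps from $[0,1]$ to $\mathcal S$, modulo equality almost everywhere, with the metric $\int_0^1d_{\mathcal S}(A(\xi),A'(\xi))\,d\xi$. This space is separable, and convergence in it is convergence in probability.

Let $\delta(b)$ be the data of agent 2, and define $T(b)=\Sigma_2(\delta(b),\cdot)\in L^0$. By Tonelli's theorem, the distance from $T(b)$ to any fixed element of $L^0$ is a Borel function of $b$. Since $L^0$ is separable, $T$ is Borel.

A Borel map from a Polish space to a separable metric space has a continuous restriction to some dense $G_\delta$ set $G$ [9, Theorem 8.38]. This set depends only on $\Sigma_2$ and $\delta(\cdot)$.

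Now fix any data for the other agents. If $b_j\to b$ within $G$, the random strategy profiles converge in probability. By the first paragraph and the continuous mapping theorem, so do the estimates $x_{i,k}$. □

### Proof of Lemma 7

We use standard facts on Cohen forcing, including the value of the continuum, from [10].

Every Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection [9, Theorem 7.9]. Preimages of $\lambda$-sets under such a map are $\lambda$-sets. It therefore suffices to consider a set $Z=\{z_\alpha:\alpha<\omega_2\}$ of distinct points of $\mathbb N^{\mathbb N}$.

Let $\mathsf V$ be the ground model and $\mathsf g:\omega_2\to\{0,1\}$ the generic function. Using names, write $z_\alpha=\phi_\alpha(\mathsf g\circ e_\alpha)$. Here $\phi_\alpha$ is a Borel map, $e_\alpha:\mathbb N\to\omega_2$ is injective, and the sequence of the codes of these objects lies in $\mathsf V$.

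The continuum hypothesis holds in $\mathsf V$. The $\Delta$-system lemma and a counting argument therefore give an index set $I\in\mathsf V$ of cardinality $\aleph_2$ such that, for $\alpha\in I$:

- the maps $\phi_\alpha$ coincide;
- the ranges of any two distinct $e_\alpha$ intersect in the same countable set $R$;
- the set $A=e_\alpha^{-1}(R)$ and the restriction $e_\alpha|_A$ do not depend on $\alpha$.

For $\alpha\in I$ we thus have $z_\alpha=\phi(c_\alpha)$, where $c_\alpha=\mathsf g\circ e_\alpha|_{\mathbb N\setminus A}$ and $\phi$ is a single Borel map coded in $\mathsf V[\mathsf g|_R]$. The set $\mathbb N\setminus A$ is infinite because the $z_\alpha$ are distinct. The $c_\alpha$ use pairwise disjoint sets of coordinates outside $R$.

The map $\phi$ has a continuous restriction to a dense $G_\delta$ set $E$ coded in $\mathsf V[\mathsf g|_R]$, and $E$ contains every $c_\alpha$. Fix a countably infinite set $I_0\subset I$ in $\mathsf V$. By genericity, $\{c_\alpha:\alpha\in I_0\}$ is dense.

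Let $H$ be any $G_\delta$ set containing $Q=\{z_\alpha:\alpha\in I_0\}$. Then $E\cap\phi^{-1}(H)$ is a dense $G_\delta$ set, coded in $\mathsf V[\mathsf g|_S]$ for some countable $S\in\mathsf V$. All but countably many $c_\alpha$ use no coordinate in $S$. They are Cohen generic over that model, so they belong to $E\cap\phi^{-1}(H)$.

Hence $H\cap Z\ne Q$ for every such $H$, and $Z$ is not a $\lambda$-set. □
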